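# Coding-Free Control of a Scalar Plant over Fast Gaussian Fading: Exact Finite-Power Limits on a Positive Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coding-free wireless control, the actuator turns each received symbol directly into a control action. Liu, Popovski, Li and Vucetic analyzed a linear scheme of this kind over fast real Gaussian fading. It stabilizes no unstable scalar plant without channel-state information (CSI), and only poles below $(1-2/\pi)^{-1/2}\approx1.659$ when the controller knows the sign of the fading. We ask how much of this limitation comes from linearity and how much from the absence of coding. We allow any causal controller and any memoryless, time-invariant actuator without CSI, and require only that the average transmission power be finite. For a scalar plant with pole $A>1$ and Gaussian disturbance, we prove that mean-square stabilization is possible if and only if $A<3\sqrt3/2$ without CSI, and if and only if $A<4$ when the controller knows the sign. A memoryless controller suffices below these limits. At or above them, no finite-power controller keeps the state distribution tight. In contrast, a code of length two stabilizes every scalar plant with finite power and no CSI.

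**Index Terms:** Wireless networked control, coding-free transmission, noncoherent fading, memoryless actuator, stabilizability.

## I. Introduction

### A. Motivation

A coding-free actuator neither buffers symbols nor runs an estimator. This makes it attractive for industrial links with tight latency requirements. Liu, Popovski, Li and Vucetic [1] studied such links, with a controller that scales the plant state and an actuator that scales the received symbol.

Their fast-fading analysis revealed an obstruction that power cannot remove. Without CSI, their scheme fails for every unstable plant. If the controller knows the sign of the fading coefficient, it fails whenever the pole $A$ satisfies $A^2(1-2/\pi)\ge1$ [1, Sec. V].

A nonlinear actuator has the same latency as a linear one. Moreover, the effect of fading can be reduced by sending a high power of the state and taking a root at the actuator. The price is that rare large states then consume much more energy. It is therefore unclear whether any obstruction survives, and we ask:

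*How unstable a plant can a memoryless actuator stabilize over this channel, if any finite average power is allowed?*

### B. Related Work

*Control over fading channels.* Linear designs were studied in [1]–[3]. Xu, Xie and Xiao [4] considered causal encoders and decoders under a power constraint, with a decoder that has memory and knows the fading. Sahai and Mitter [5] related stabilization over noisy channels to anytime capacity, and also discussed receivers with limited memory. Here the receiver has neither memory nor CSI.

*Control with multiplicative noise.* Ranade and Sahai [6] studied a random gain that multiplies the applied input, including the value of side information about it. In that model no actuator map follows the random gain.

Apart from [1], the closest work is that of Ding, Peres, Ranade and Zhai [7]. Their receiver observes the state multiplied by a random gain and may have unlimited memory. They proved that nonlinear rules with one step of memory improve on linear ones, and that sufficiently large poles cannot be stabilized. They did not determine the threshold. Their transmitter is fixed and their receiver is unrestricted, whereas our transmitter is unrestricted and our receiver is static. Their converse therefore does not apply here.

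*Static maps and proof tools.* Static logarithmic quantizers were studied in [8], and with packet losses in [9]. Signaling on a logarithmic amplitude scale is a standard idea for noncoherent channels [10], and both of our constructions use it. Our converse begins with standard occupation-measure and return-time arguments [11], [12]. It ends with a growth recurrence whose critical constant, $(m+1)^{m+1}/m^m$, is familiar from search on rays [13]. We are not aware of an earlier converse, or an exact threshold, for general memoryless actuators on this channel.

### C. Contributions

For the scalar plant and real Gaussian fast-fading channel of [1], we prove the following.

- No causal controller of finite average power can stabilize the plant through a memoryless, time-invariant actuator if $|A|\ge3\sqrt3/2$ without CSI, or if $|A|\ge4$ with sign information at the controller. This holds even if stability means only tightness.
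- For every pole $A>1$ below the respective limit, an explicit memoryless controller and actuator achieve mean-square stability with finite power. Both limits are thus exact for positive poles, the case assumed in [1].
- An actuator that processes two symbols together can stabilize every scalar plant with finite power and no CSI.

Section II gives the model. Sections III and IV prove necessity and sufficiency. Section V treats two-symbol coding, Section VI compares the limits numerically, and Section VII concludes.

## II. System Model

### A. Plant and Control Action

The plant, the channel and the actuator are

$$
x(t+1)=Ax(t)+u(t)+w(t),\qquad r(t)=H(t)v(t)+z(t),\qquad u(t)=g(r(t)). \tag{1}
$$

The initial state is deterministic. The sequences $w$, $H$ and $z$ are mutually independent, and each is i.i.d. real Gaussian with zero mean and positive variance.

The actuator map $g:\mathbb R\to\mathbb R$ is any Borel function and does not change with time. The controller observes the state and chooses $v(t)$ causally. It may be randomized and time-varying, and it may know all past channel and noise values.

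Rescaling $v$ and $r$ does not affect whether the power is finite. We therefore take $H(t)$ and $z(t)$ to have unit variance.

### B. Wireless Communication Channels

We consider the two cases of [1] and label them by an integer $m$.

1. **No CSI ($m=2$).** The controller knows nothing about $H(t)$.
2. **Partial CSI ($m=1$).** The controller knows $\operatorname{sgn}H(t)$. Absorbing this sign into $v(t)$, we write $r(t)=|H(t)|v(t)+z(t)$, where $|H(t)|$ is independent of the controller's information.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given the input $v$, put $s=\sqrt{1+v^2}$. The received symbol has density

$$
f_v(r)=\begin{cases}s^{-1}\varphi(r/s),&m=2,\\ 2s^{-1}\varphi(r/s)\,\Phi(vr/s),&m=1.\end{cases} \tag{2}
$$

In both cases $|r|$ has density $2s^{-1}\varphi(\cdot/s)\le1/s$ on $(0,\infty)$. We write $\Pr_v$ and $\mathsf E_v$ for probability and expectation given the input $v$.

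### C. Performance Metrics

The average cost and the average power are

$$
J_{\rm ave}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E[x^2(t)],\qquad
P_{\rm ave}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E[v^2(t)].
$$

As in [1], there is no peak-power constraint.

**Definition 1.** The plant is *coding-free stabilizable* if some controller and some map $g$ give $J_{\rm ave}<\infty$ and $P_{\rm ave}<\infty$.

The critical values will be

$$
A_m=\frac{(m+1)^{1+1/m}}m,\qquad\text{that is,}\qquad A_1=4,\quad A_2=\frac{3\sqrt3}2 .
$$

## III. Plants at or Above the Limit: Analysis

In this section $|A|\ge A_m$, and $g$ and the controller are arbitrary. We write $\xi=g(r)+w$ for the total input to the plant.

We assume that $P_{\rm ave}<\infty$ and that the time-averaged laws $\frac1T\sum_{t=1}^T\operatorname{Law}(x(t))$ form a tight family, and we derive a contradiction. We first show that delivering a control reliably uses up part of a measure whose total mass is logarithmic in the power. We then show that stabilization needs more mass than is available.

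### A. The Price of Reliable Actuation

Define

$$
c_0=2\varphi(1)\Phi(-1)\int_{-1}^1\Pr(|g(r)+w|\le1)\,dr>0 .
$$

For $P\ge1$, define a finite measure on $\mathbb R$ by

$$
M_P(\mathcal J)=\int_{\mathbb R}\omega_P(r)\Pr(g(r)+w\in\mathcal J)\,dr,\qquad
\omega_P(r)=\min\Big\{\frac1{c_0},\ \frac{e^{-r^2/(3P)}}{m|r|}\Big\}.
$$

This measure is nondecreasing in $P$. Splitting the integral at $|r|=1$ and $|r|=\sqrt P$ gives

$$
M_P(\mathbb R)\le\frac1m\ln P+c_1, \tag{3}
$$

where $c_1$ does not depend on $P$.

Let $\mathcal J$ be a Borel set disjoint from $[-1,1]$, and let $s^2=1+v^2\le P$. Put $\chi(r)=\Pr(g(r)+w\in\mathcal J)$ and

$$
\varepsilon=\Pr\nolimits_v(\xi\notin\mathcal J)=\int(1-\chi)f_v,\qquad
\Psi(a)=\varepsilon+\int_{|r|\le a}\chi f_v .
$$

The function $\Psi$ is absolutely continuous and rises from $\varepsilon$ to $1$. We bound $f_v(r)/\Psi(|r|)$ in two ways.

First, (2) gives $f_v(r)\ge2\varphi(1)\Phi(-1)/s$ for $|r|\le1$. Hence $\varepsilon\ge\Pr_v(|\xi|\le1)\ge c_0/s$. Since $f_v\le1/s$, the ratio is at most $1/c_0$.

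Second, $\Psi(a)\ge\int_{|r|\le a}f_v$. With $y=|r|/s$, Jensen's inequality gives

$$
\Psi(|r|)\ge2y\varphi(y)\int_0^1e^{y^2(1-\theta^2)/2}\,d\theta\ge2y\varphi(y)e^{y^2/3}.
$$

Since $f_v(r)\le2\varphi(y)/(ms)$, the ratio is at most $e^{-y^2/3}/(m|r|)$.

Thus the ratio is at most $\omega_P(r)$. Integrating $\Psi'/\Psi$ yields

$$
-\ln\varepsilon=\int_{\mathbb R}\frac{\chi(r)f_v(r)}{\Psi(|r|)}\,dr\le M_P(\mathcal J).
$$

This proves the following bound.

**Lemma 1.** If $1+v^2\le P$ and the Borel set $\mathcal J$ is disjoint from $[-1,1]$, then $\Pr_v(\xi\notin\mathcal J)\ge e^{-M_P(\mathcal J)}$.

### B. Reduction to Nested Intervals

*1) A stationary controller.* The laws $\pi_T=\frac1T\sum_{t=1}^T\operatorname{Law}(x(t),v(t))$ are tight. Let $\pi$ be a weak subsequential limit. Then $\int v^2\,d\pi\le P_{\rm ave}<\infty$.

For bounded continuous $\psi$, the function $(x,v)\mapsto\mathsf E_v\psi(Ax+\xi)$ is bounded and continuous, because $v\mapsto f_v$ is continuous in $L^1$. No continuity of $g$ is needed. By telescoping,

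$$
\int\big(\mathsf E_v\psi(Ax+\xi)-\psi(x)\big)\,d\pi_T=O(1/T).
$$

The same integral therefore vanishes for $\pi$.

Let $\kappa(dv\mid x)$ be the conditional law of $v$ given $x$ under $\pi$. It follows that $\pi$ is invariant for the Markov chain $(X_t,V_t)$ that draws $V_t$ from $\kappa(\cdot\mid X_t)$ and then follows (1).

*2) A return cost.* Choose $R_j\uparrow\infty$ fast enough that

$$
h_1(x)=\sum_{j\ge1}\mathbf 1\{|x|>R_j\},\qquad h_2(v)=v^2\sum_{j\ge1}\mathbf 1\{|v|>R_j\}
$$

are $\pi$-integrable, and put $h(x,v)=h_1(x)+h_2(v)$. Let $\mathcal T=\inf\{t\ge0:|X_t|\le1\}$ and

$$
W(x)=\mathsf E\Big[\sum_{0\le t<\mathcal T}h(X_t,V_t)\ \Big|\ X_0=x\Big].
$$

In the two-sided stationary chain, shifting time gives

$$
\begin{aligned}
\mathsf E\big[W(X_1);\,|X_0|\le1\big]
&=\sum_{t\ge1}\mathsf E\big[h(X_0,V_0);\ |X_{-t}|\le1,\ |X_i|>1\text{ for }-t<i\le0\big]\\
&\le\int h\,d\pi<\infty,
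\end{aligned}
$$

because the events in the sum are disjoint. Owing to the Gaussian disturbance, $\{|X_0|\le1\}$ has positive probability, and $X_1$ has an everywhere positive density given this event. Hence $W$ is finite Lebesgue-almost everywhere.

For $|x|>1$, the value $W(x)$ is the $\kappa(\cdot\mid x)$-average of $h(x,v)+\mathsf E_vW(Ax+\xi)$. If it is finite, some $v$ therefore satisfies

$$
h_1(x)+h_2(v)+\mathsf E_vW(Ax+\xi)\le W(x). \tag{4}
$$

*3) The intervals.* For $\tau\ge0$, let $I_\tau$ be the closed convex hull of $\{W\le e^\tau\}$. It contains $[-1,1]$, where $W=0$. It is bounded, by (4) and the growth of $h_1$. The intervals $I_\tau$ increase to $\mathbb R$.

Define the nondecreasing function $P_\tau=1+\sup\{v^2:h_2(v)\le e^\tau\}$. For every $j$ we have $P_\tau\le1+\max\{R_j^2,e^\tau/j\}$. Hence

$$
\tau-\ln P_\tau\to\infty\qquad(\tau\to\infty). \tag{5}
$$

Fix $\tau_0$ such that both endpoints of $I_{\tau_0}$ lie outside $[-1,1]$ and its length is at least $2(m+1)$.

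Let $\tau'\ge\tau\ge\tau_0$, and let $|x|>1$ with $W(x)\le e^\tau$. The input in (4) satisfies $1+v^2\le P_\tau$. By Markov's inequality it also satisfies

$$
\Pr\nolimits_v(\xi\notin I_{\tau'}-Ax)\le e^{\tau-\tau'} .
$$

If $I_{\tau'}-Ax$ misses $[-1,1]$, Lemma 1 gives $M_{P_\tau}(I_{\tau'}-Ax)\ge\tau'-\tau$.

Now let $x$ tend to an endpoint of $I_\tau$ within $\{W\le e^\tau\}$. Disjoint compact intervals remain disjoint under small translations, and a finite measure is continuous from above. We obtain the following.

**Lemma 2.** Let $\tau'\ge\tau\ge\tau_0$, and let $b$ be an endpoint of $I_\tau$. If $I_{\tau'}-Ab$ is disjoint from $[-1,1]$, then

$$
M_{P_\tau}(I_{\tau'}-Ab)\ge\tau'-\tau .
$$

### C. Packing the Control Values

We apply Lemma 2 repeatedly, choosing the endpoints so that no control value is counted more than $m$ times.

Start with $\mathcal C_0=\dots=\mathcal C_{m-1}=[-1,1]$. Given $\tau_n$ and a compact interval $\mathcal C_n\supseteq[-1,1]$, define, for each endpoint $b$ of $I_{\tau_n}$,

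$$
\theta(b)=\inf\{\tau\ge\tau_n:(I_\tau-Ab)\cap\mathcal C_n\ne\emptyset\}<\infty .
$$

Let $b_n$ be an endpoint with the larger value of $\theta$, and set

$$
\tau_{n+1}=\theta(b_n)+2^{-n},\qquad \mathcal C_{n+m}=\mathcal C_n\cup(I_{\tau_{n+1}}-Ab_n).
$$

For both endpoints $b$, the translate $I_{\tau_{n+1}}-Ab$ meets $\mathcal C_n$. In particular, $\mathcal C_{n+m}$ is an interval. Write $D_n=|I_{\tau_n}|$ for the length. The two translates differ by a shift of $|A|D_n$, so

$$
D_{n+1}\ge|A|D_n-|\mathcal C_n|,\qquad |\mathcal C_{n+m}|\le|\mathcal C_n|+D_{n+1}. \tag{6}
$$

Put $\rho=m|A|/(m+1)$. The assumption $|A|\ge A_m$ says exactly that $\rho^m\ge m+1$. We claim that

$$
|\mathcal C_n|\le(|A|-\rho)D_n=\frac{|A|}{m+1}D_n\qquad\text{for all }n. \tag{7}
$$

This holds for $n<m$ by the choice of $\tau_0$. Whenever it holds at an index $n$, (6) gives $D_{n+1}\ge\rho D_n$. If it holds at $n,\dots,n+m-1$, then

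$$
|\mathcal C_{n+m}|\le(|A|-\rho)D_n+D_{n+1}\le\frac{|A|}\rho D_{n+1}\le\frac{|A|}{\rho^m}D_{n+m}\le\frac{|A|}{m+1}D_{n+m}.
$$

This proves (7). It follows that $D_n\ge\rho^nD_0\to\infty$, and hence $\tau_n\to\infty$.

For $\tau_n\le\tau'<\theta(b_n)$, the interval $I_{\tau'}-Ab_n$ lies in $\mathcal C_{n+m}\setminus\mathcal C_n$. Letting $\tau'\uparrow\theta(b_n)$ in Lemma 2 gives

$$
M_{P_{\tau_n}}(\mathcal C_{n+m}\setminus\mathcal C_n)\ge\tau_{n+1}-\tau_n-2^{-n}.
$$

This inequality is trivial if $\theta(b_n)=\tau_n$.

The sets $\mathcal C_{n+m}\setminus\mathcal C_n$ are disjoint within each residue class of $n$ modulo $m$. Summing over $n<N$ and using (3), we get

$$
\tau_N-\tau_0-2\le m\,M_{P_{\tau_N}}(\mathbb R)\le\ln P_{\tau_N}+mc_1 .
$$

This contradicts (5), and we have proved the converse.

**Theorem 1.** In the system (1), let $|A|\ge A_m$. For every Borel map $g$ and every causal controller with $P_{\rm ave}<\infty$, the time-averaged laws of the state are not tight. In particular, $J_{\rm ave}=\infty$.

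**Remark 1.** Sign information enters only through the factor $1/m$ in (3). With it, the controller can address the two half-lines of received values separately, which doubles the available mass.

## IV. Plants Below the Limit: Design and Analysis

In this section $1<A<A_m$. We first describe the idea informally.

The design keeps large states on the positive side whenever it can. For a large parameter $L$, a positive state $x$ is served with power roughly $x^{mL}$. A fade that reduces the correction to a fraction $q$ of $Ax$ has probability roughly $q^L$, and it multiplies the state by $A(1-q)$. Finite power should therefore require $q\,[A(1-q)]^m<1$ for all $q\in[0,1]$, which is the condition $A<A_m$.

A large negative state is pushed to the positive side by a coarse *reset* action. These actions occupy only a small fraction of the logarithmic amplitude range.

### A. Controller and Actuator Design

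For $\mu>0$, let

$$
\lambda=A^\mu\max_{0\le q\le1}q(1-q)^\mu=\frac{A^\mu\mu^\mu}{(\mu+1)^{\mu+1}} .
$$

At $\mu=m$ this equals $(A/A_m)^m<1$. Fix $\mu>m$ with $\lambda<1$. For $\beta\ge2$, put

$$
F=(2eA)^\beta,\qquad B=1+\mu\ln F,\qquad Q=e^{\beta^2},\qquad \Lambda=\beta^2+2B .
$$

Since $B$ grows only linearly in $\beta$, we can fix $\beta$ so that

$$
m\Lambda\le\mu\beta^2 . \tag{8}
$$

The parameter $L\ge2$ will be chosen last. Define the *level* of a received symbol by $\ell(r)=L^{-1}\ln|r|$. For $n\ge1$, put $o_n=mn\Lambda/2$.

*Block $n$* consists of all $r$ with $o_n\le\ell(r)<o_n+\Lambda$. When $m=1$, we additionally require $\operatorname{sgn}r=(-1)^n$. The blocks are disjoint, and they lie in $\{|r|>L\}$ because $o_1\ge1$.

The actuator outputs $0$ outside the blocks. On block $n$ it outputs

$$
g(r)=\begin{cases}
Ae^\beta Q^n,&\ell(r)<o_n+B\quad\text{(reset part)},\\
-AQ^ne^{\ell(r)-o_n-2B},&\ell(r)\ge o_n+B\quad\text{(analog part)}.
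\end{cases} \tag{9}
$$

In particular,

$$
-AQ^{n+1}\le g\le Ae^\beta Q^n\le AQ^{n+1}\qquad\text{on block }n. \tag{10}
$$

The controller sends $v=0$ for $x\in[-e^\beta,Q)$. Every other state has a unique index $n\ge1$ and a target level

$$
\ell^*=\begin{cases}
o_n+2B+\ln(x/Q^n),&Q^n\le x<Q^{n+1},\\
o_n+B,&e^\beta Q^{n-1}<-x\le e^\beta Q^n .
\end{cases}
$$

For such a state the controller sends

$$
v=(-1)^nL^{-1}e^{L\ell^*}. \tag{11}
$$

Note that $|v|\ge1$ and $\ell^*<o_n+\Lambda$.

### B. Stability Analysis

Define $U(x)=x$ for $x\ge0$, and

$$
U(-a)=FQ^n\max\{1,a/Q^n\}^\beta\qquad\text{for }e^\beta Q^{n-1}<a\le e^\beta Q^n,\ n\in\mathbb Z .
$$

As a function of $\ln a$, the quantity $\ln U(-a)$ is continuous and piecewise linear with slopes $0$ and $\beta$. Therefore

$$
U(-a)\le U(-\theta a)\le\theta^\beta U(-a)\qquad(a>0,\ \theta\ge1). \tag{12}
$$

We have $U(x)\ge|x|$ everywhere, and $U(x)\ge Q^n$ for a state of index $n$. Since $U(Qx)=QU(x)$, the function $U$ is globally Lipschitz. Its Lipschitz constant $c_U$ does not depend on $L$.

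Put $p=\mu L$. Fix a state $x$ of index $n\ge1$, and let

$$
y=Ax+g(r),\qquad Z=|H|+|z|,\qquad q=e^{\ell(r)-\ell^*}.
$$

Then $q^L=|r|/(L|v|)$. The density of $|r|$ is at most $1/|v|$, so the density of $q$ is at most $L^2q^{L-1}$.

Suppose $Z<L$. Since $|r|\le|v|Z$, we have $q<1$. If also $m=1$ and $|r|>L$, then $|r|>|z|$, so $r$ has the sign of $v$. For both values of $m$, it follows that $r$ cannot lie in a block of index greater than $n$.

We bound $\mathsf E[(U(y)/U(x))^p]$ by splitting it over three events.

*1) Moderate fade: $Z<L$ and $q\ge e^{-B}$.* If $x>0$, then $r$ lies in the analog part of block $n$, and $y=A(1-q)x>0$. The contribution is at most

$$
\int_{e^{-B}}^1L^2q^{L-1}[A(1-q)]^{\mu L}\,dq\le BL^2\lambda^L .
$$

If $x<0$, then $r$ lies in the reset part of block $n$. Thus $0\le y\le Ae^\beta Q^n\le U(x)/2$, and the contribution is at most $2^{-p}$.

*2) Deep fade: $Z<L$ and $q<e^{-B}$.* This event has probability at most $Le^{-LB}$.

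If $x>0$, the analog part of block $n$ gives $g(r)=-Axq$. Together with (10), this shows that $-Ax\le g(r)\le Ae^\beta Q^n$. Hence $0\le y\le2Ae^\beta x\le Fx$.

If $x<0$, then $r$ lies in an earlier block or in none. With $a=\max\{|x|,Q^n\}$, (10) gives $-2Aa\le y\le Ae^\beta Q^n$. Since $U(-a)=U(x)$, (12) yields $U(y)\le(2A)^\beta U(x)\le FU(x)$.

For either sign of $x$, the contribution is at most $Le^{-LB}F^{\mu L}=Le^{-L}$.

*3) Large gain or noise: $Z\ge L$.* If $r$ lies in block $j$, then $o_j\le\ell(r)\le o_n+\Lambda+L^{-1}\ln Z$. Since $\ln Q\le\Lambda$, this implies $Q^{j-n}\le Q^2Z^{2/L}$. By (10), whether or not $r$ lies in a block,

$$
U(y)\le c_U|y|\le2c_UAQ^3Z^{2/L}\,U(x).
$$

The contribution is at most $(2c_UAQ^3)^{\mu L}\,\mathsf E[Z^{2\mu};Z\ge L]$. We have $\Pr(Z\ge L)\le4e^{-L^2/8}$, so the last expectation is $O(e^{-L^2/16})$ by the Cauchy–Schwarz inequality.

All three contributions tend to zero as $L\to\infty$, uniformly in $x$ and $n$. Fix any $L$ large enough that their sum is at most $1/2$.

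For $x\in[-e^\beta,Q)$ we have $r=z$, and (10) gives $|g(z)|\le AQ\max\{1,|z|\}^{2/L}$. Thus there is a finite constant $c_2$ such that

$$
\mathsf E\big[U(Ax+g(r))^p\big]\le\tfrac12U(x)^p+c_2\qquad\text{for every }x .
$$

The Lipschitz property and Minkowski's inequality now give

$$
\|U(x(t+1))\|_p\le2^{-1/p}\|U(x(t))\|_p+c_2^{1/p}+c_U\|w(t)\|_p .
$$

Hence $\sup_t\mathsf E|x(t)|^p\le\sup_t\mathsf E[U(x(t))^p]<\infty$.

Finally, for a state of index $n$, (8) and (11) give

$$
v^2\le e^{2L\Lambda}e^{Lmn\Lambda}\le e^{2L\Lambda}Q^{np}\le e^{2L\Lambda}U(x)^p .
$$

The expected power is therefore bounded as well. Since $p=\mu L$ can be made arbitrarily large, we have the following result.

**Theorem 2.** Let $1<A<A_m$ and $\eta>0$. For all sufficiently large $L$, the memoryless maps (9) and (11) satisfy

$$
\sup_t\mathsf E|x(t)|^\eta<\infty,\qquad\sup_t\mathsf E[v^2(t)]<\infty .
$$

### C. The Exact Limits

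Theorems 1 and 2 together answer the question of Section I.

**Theorem 3.** In the system (1) with $A>1$, the plant is coding-free stabilizable if and only if

$$
A<\frac{3\sqrt3}2\quad\text{without CSI},\qquad\qquad A<4\quad\text{with partial CSI}.
$$

**Remark 2.** The limits do not depend on the variances of the fading, the noise or the disturbance. They are unchanged if mean-square stability is replaced by boundedness of any other fixed positive moment, or by tightness. Memory and randomization at the controller do not raise them.

**Remark 3.** Suppose that one controller serves finitely many plants over independent channels, as in [1], with independent disturbances and poles greater than one. Some finite common power budget suffices exactly when each plant satisfies Theorem 3. For necessity, the other loops can be regarded as randomization at the controller. For sufficiency, the individual powers add.

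## V. Comparison with Coding-Based Control

We now let the actuator store one symbol. The pole is any real number with $|A|>1$, and there is no CSI.

Time is divided into frames of two symbols. The actuator applies $0$ in the first slot and an action $u$, based on both symbols, in the second. Over one frame the state moves from $x$ to $y+w'$, where $y=ax+u$, $a=A^2$, and $w'$ is Gaussian.

We send the state in floating-point form. Let $Q=(3a)^4$, and let $\mathcal G\subset[-Q,Q]$ be a finite $1/(2a)$-net of that interval. Let $n\ge0$ be the least integer with $|x|<Q^{n+1}$, and choose $\gamma\in\mathcal G$ with $|x/Q^n-\gamma|\le1/(2a)$. Put $X=\max\{1,|x|\}$, so that $X\ge Q^n$.

For $L\ge2$, the exponent is sent as $v=e^{L(n+1)}/L$ and decoded as $\hat n=\max\{0,\lfloor L^{-1}\ln|r|\rfloor\}$. Let $Z=|H|+|z|$ for this symbol. Since $|r|\le vZ$ and $|r|$ has density at most $1/v$,

$$
\Pr(\hat n<n)\le Le^{-L},\qquad \hat n\le n\ \text{ if }Z<L,\qquad \hat n\le n+1+L^{-1}\ln\max\{1,Z\}.
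$$

The other symbol carries the index of $\gamma$ by the same method, with its own value of $L$. Since $\mathcal G$ is finite, the error probability of the estimate $\hat\gamma$ can be made smaller than any $\delta>0$ using bounded power. The actuator applies $u=-a\hat\gamma Q^{\hat n}$.

Put $p=2L/\ln Q$, so that $(3a)^p=e^{L/2}$. We use three bounds:

- If both symbols are decoded correctly, then $|y|\le X/2$.
- If $\hat\gamma=\gamma$ and $\hat n<n$, then $|y|\le3aX$.
- In every case, $(|y|/X)^p\le(2aQ^2)^p\max\{1,Z\}^2$.

Consequently,

$$
\mathsf E[(|y|/X)^p]\le2^{-p}+Le^{-L/2}+(2aQ^2)^p\big(\mathsf E[Z^2;Z\ge L]+\delta L^2\big).
$$

Choose $L$ large and then $\delta$ small, so that $p\ge2$ and the right side is at most $1/2$. Then $\mathsf E|y|^p\le\frac12(1+|x|^p)$. As in Section IV, the $p$th moment of the state is bounded at frame boundaries, and hence at all times. The exponent symbol satisfies $v^2\le e^{2L}X^p$, so its expected power is bounded too. This proves the following.

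**Proposition 1.** For every real $A$ with $|A|>1$, a code of length two achieves $J_{\rm ave}<\infty$ and $P_{\rm ave}<\infty$ without CSI.

## VI. Numerical Results

The design of Section IV was chosen to reach the threshold, and the power bound it gives is far too large for practical use. With partial CSI, a much simpler pair of maps already exceeds the linear limit:

$$
v=x|x|,\qquad g(r)=-A\operatorname{sgn}(r)\sqrt{|r|}.
$$

The signed square root changes by at most $\sqrt{2|z|}$ when its argument changes by $z$. Therefore

$$
x(t+1)=A\big(1-\sqrt{|H(t)|}\big)x(t)+\zeta(t),\qquad|\zeta(t)|\le A\sqrt{2|z(t)|}+|w(t)| .
$$

Since $v^2=x^4$, Minkowski's inequality bounds both the cost and the power whenever $A^4\,\mathsf E(1-\sqrt{|H|})^4<1$. The formula $\mathsf E|H|^\alpha=2^{\alpha/2}\Gamma(\frac{\alpha+1}2)/\sqrt\pi$ gives $\mathsf E(1-\sqrt{|H|})^4\approx0.05843$. The condition therefore holds for $1<A\le2.03$.

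Table I collects the results.

**Table I. Poles $A>1$ that can be stabilized with finite average power.**

| Method | No CSI | Partial CSI |
|---|---|---|
| Linear maps [1] | none | $A<(1-2/\pi)^{-1/2}\approx1.659$ |
| Square-root actuator (sufficient condition) | not applicable | $A\le2.03$ |
| Best memoryless, time-invariant actuator (exact) | $A<3\sqrt3/2\approx2.598$ | $A<4$ |
| Code of length two | all | all |

## VII. Concluding Remarks

We have determined which positive poles can be stabilized with finite average power through a memoryless, time-invariant actuator over fast real Gaussian fading. The failure found in [1] in the absence of CSI is due to linearity for poles below $3\sqrt3/2$, and with sign information the limit rises from about $1.659$ to $4$. The existence of a limit is due to the coding-free actuator itself. No finite power or controller complexity removes it, while coding over two symbols does.

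Three questions remain open. Theorem 1 covers negative poles, but the construction of Section IV relies on the plant preserving the sign of the state, so the exact limits for $A<-1$ are not determined. We have not found the least power needed below the limits. Finally, Theorem 1 does not cover an actuator that has a clock but stores no symbols.

## References

[1] W. Liu, P. Popovski, Y. Li, and B. Vucetic, "Wireless networked control systems with coding-free data transmission for Industrial IoT," arXiv:1907.13297, 2019.

[2] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, no. 3, pp. 237–249, 2005.

[3] N. Xiao and L. Xie, "Analysis and design of discrete-time networked systems over fading channels," in *Proc. 30th Chinese Control Conf.*, 2011, pp. 6562–6567.

[4] L. Xu, L. Xie, and N. Xiao, "Mean square capacity of power constrained fading channels with causal encoders and decoders," arXiv:1509.04784, 2015.

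[5] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, pp. 3369–3395, 2006.

[6] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[7] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When multiplicative noise stymies control," arXiv:1612.03239, 2016.

[8] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 46, no. 9, 2001.

[9] K. Tsumura, H. Ishii, and H. Hoshina, "Tradeoffs between quantization and packet loss in networked control of linear systems," *Automatica*, vol. 45, no. 12, 2009.

[10] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

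[11] V. S. Borkar, "A convex analytic approach to Markov decision processes," *Probab. Theory Related Fields*, vol. 78, 1988.

[12] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press, 2009.

[13] R. A. Baeza-Yates, J. C. Culberson, and G. J. E. Rawlins, "Searching in the plane," *Inf. Comput.*, vol. 106, no. 2, 1993.
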